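# Equilibria in Information Games Characterize Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which measures of what an algorithm reveals about its input obey the minimax theorem? Nachum and Yehudayoff bounded the average information complexity of VC classes using the fact that mutual information is concave in the input and convex in the channel. They remarked that they knew no other measure of dependence with this property. We show that, up to an affine change of scale, no other symmetric one exists. Moreover, the conclusion of the minimax theorem already singles out mutual information. A continuous symmetric measure that obeys data processing has an equilibrium in every game between a convex set of inputs and a convex set of channels if and only if it is a non-decreasing function of mutual information. When the payoff is averaged over a concept class, only constant multiples remain. No chain rule, additivity or smoothness is assumed.

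## 1 Introduction

This paper studies one question:

> for which measures of dependence does it not matter who moves first?

The two players are Nature, who chooses the distribution of the data, and Learner, who chooses an algorithm. Learner wants the output to depend on the data as little as possible. If Nature moves first, the algorithm can be tailored to the distribution. If Learner moves first, one algorithm must serve all distributions.

Nachum and Yehudayoff (2018) used this game to show that VC classes can be learned while revealing little information for an average concept. Their argument rests on the following statement (the notation is explained in Section 2).

**Theorem 1 (Nachum and Yehudayoff, 2018, Section 4).** *Let $\mathcal C$ be a class over a finite set $\mathcal X$. If $p$ ranges over a compact convex set of distributions on $\mathcal X^m$ and $A$ ranges over the consistent and proper algorithms, then*
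$$\max_p\min_A \frac1{|\mathcal C|}\sum_{h\in\mathcal C} I(S_h;A(S_h))=\min_A\max_p \frac1{|\mathcal C|}\sum_{h\in\mathcal C} I(S_h;A(S_h)).$$

The proof works for any compact convex set of algorithms. Besides continuity, it uses only that $I$ is convex-concave, and the authors remark that they know of no second measure of dependence with this property.

There are many candidates, such as the statistical or Hellinger distance between a joint distribution and the product of its marginals. Convex-concavity is also only a sufficient condition, so a candidate could lack it and still satisfy the minimax identity. We show that, among symmetric measures, this happens only through a change of scale:
$$\text{every game has an equilibrium}\iff\text{the payoff is a monotone function of }I. \tag{Theorem 3}$$

This can be read in two ways.

- For learning, the step from a known distribution to an unknown one in Theorem 1 is specific to Shannon's measure. Under every other dependence measure, not knowing the distribution has a positive price in some learning game (Theorem 4).
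- For information theory, it is a characterization of mutual information that refers only to the order in which pairs of random variables are ranked. We assume no formula for the measure and no rule for how its values add.

### Related Work

**Axioms for Mutual Information.** Classical characterizations of information measures assume recursivity, additivity or a sum form; see Csiszár (2008). Fullwood (2021) characterized mutual information by six axioms, which include strong additivity and an identity for composed channels. Additivity, data processing and normalization alone leave many possibilities; see Rubboli et al. (2026).

The closest result to ours is due to Jiao et al. (2015). They assume that the measure is the drop in Bayes risk for some loss, so that it has the form $\Phi(P_X)-\mathbb E\,\Phi(P_{X|Y})$. They show that data processing then forces mutual information, even on one fixed alphabet of size at least three. We assume no such form, and most of our work goes into deriving one for each level set. Our last step, which identifies $\Phi$ by splitting a symbol, follows their idea.

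**Costs of Information.** Economists call the form above uniformly posterior separable. Caplin et al. (2022) single out entropy within this form by an invariance axiom. Bloedel and Zhong (2020) derive the form from sequential optimality and a regularity condition. Orderings of information were axiomatized by Frankel and Volij (2011) and Mensch (2018) using independence axioms, which we do not assume. The observation that a function that is both quasi-convex and quasi-concave has flat level sets comes from the theory of betweenness preferences (Dekel, 1986). We use it in Lemma 9.

**Channel Games.** The minimax identity for mutual information is a standard tool for channels with an unknown state; see Chapter 7 of El Gamal and Kim (2011). Sion (1958) showed that the identity holds for every continuous quasi-convex-concave payoff. The converse fails for general payoffs, as any continuous $f(u)+g(v)$ shows. We prove that it holds for dependence measures when all games are considered.

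## 2 Preliminaries

**Notation.** All random variables take finitely many values. The simplex of distributions on $\mathcal X$ is $\Delta(\mathcal X)$. The simplex $\Delta_n=\Delta([n])$ has vertices $e_1,\dots,e_n$. Open sets and balls are relative to the simplex, and inequalities between vectors are coordinatewise. A channel $W$ assigns a distribution $W(\cdot|x)$ to each input $x$.

A function $f$ is *quasi-concave* if on every segment it is at least the smaller of its values at the two ends. It is *quasi-convex* if $-f$ is quasi-concave.

**Learning Theory.** Let $\mathcal C\subseteq\{0,1\}^{\mathcal X}$. A *consistent and proper algorithm* with sample size $m$ is a channel that maps every sample of size $m$ labeled by a member of $\mathcal C$ to a member of $\mathcal C$ that agrees with it. Given $p\in\Delta(\mathcal X^m)$ and $h\in\mathcal C$, the sample $S_h$ is drawn from $p$ and labeled by $h$.

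**Information Theory.** We write $H$ for entropy and $I$ for mutual information, both in bits. If $D(X;Y)$ is a function of the joint distribution, then $D(p,W)$ denotes its value at $p(x)W(y|x)$. We call $D$ *convex-concave* if $D(p,W)$ is convex in $W$ and concave in $p$. Mutual information is convex-concave (Cover and Thomas, 2006, Theorem 2.7.4). The minimax theorem says that $\max_p\min_W=\min_W\max_p$ for every continuous convex-concave function on a product of non-empty compact convex subsets of Euclidean spaces (see Sion, 1958).

**Dependence Measures.**

**Definition 2.** A *dependence measure* assigns a real number $D(X;Y)$ to each joint distribution on a product of two finite sets, so that the following hold.

- *Continuity.* $D$ is continuous on each simplex $\Delta(\mathcal X\times\mathcal Y)$.
- *Symmetry.* $D(X;Y)=D(Y;X)$.
- *Data processing.* If $Z$ is obtained from $Y$ through a channel, then $D(X;Z)\le D(X;Y)$.
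- *Normalization.* If $X$ and $Y$ are independent, then $D(X;Y)=0$.

It follows that $0\le D(X;Y)\le D(X;X)$. It also follows that $D$ is unchanged by any processing of either variable that can be undone by a channel. This includes renaming symbols, deleting symbols of probability zero, splitting a symbol with an independent coin, and merging symbols that induce the same conditional distribution of the other variable. We refer to this as *invariance*.

## 3 Information Games

Fix a dependence measure $D$. We begin with a game that has no concept class.

### The Channel Game

- A non-empty compact convex set $V\subseteq\Delta(\mathcal X)$ and a non-empty compact convex set $U$ of channels from $\mathcal X$ to $\mathcal Y$ are given.
- Nature chooses $p\in V$.
- Learner chooses $W\in U$.
- Nature receives $D(p,W)$ from Learner.

The game *has an equilibrium* if $\max_V\min_U D=\min_U\max_V D$. All these extrema are attained, by continuity and compactness.

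**Theorem 3.** *For a dependence measure $D$, the following are equivalent.*

*(a) Every channel game has an equilibrium.*

*(b) $D(p,W)$ is quasi-concave in $p$ and quasi-convex in $W$.*

*(c) There is a continuous non-decreasing $\varphi:[0,\infty)\to[0,\infty)$ such that $D(X;Y)=\varphi(I(X;Y))$ for all $X,Y$.*

The freedom in (c) is unavoidable, since a monotone change of scale preserves equilibria. It disappears when payoffs are averaged, as they are in Theorem 1.

### The Average Game

- A class $\mathcal C\subseteq\{0,1\}^{\mathcal X}$ and a sample size $m$ are given. So are non-empty compact convex sets $V$ of distributions on $\mathcal X^m$ and $U$ of consistent and proper algorithms.
- Nature chooses $p\in V$.
- Learner chooses $A\in U$.
- Nature receives $\frac1{|\mathcal C|}\sum_{h\in\mathcal C}D(S_h;A(S_h))$ from Learner.

**Theorem 4.** *Every average game has an equilibrium if and only if $D=cI$ for some $c\ge0$. Every other dependence measure fails in a game with $m=1$ and a class of VC-dimension at most $2$.*

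If convex-concavity is assumed outright, then continuity and data processing can be dropped.

**Theorem 5.** *Let $D$ be a real-valued function of finite joint distributions that is unchanged by renaming symbols and by deleting symbols of probability zero. If $D$ is symmetric and convex-concave, then $D=D_0+cI$ for constants $D_0$ and $c\ge0$.*

Theorems 4 and 5 are proved in Section 6. Theorem 3 follows from two lemmas, proved in Sections 4 and 5.

**Lemma 6.** *In Theorem 3, (a) implies (b).*

**Lemma 7.** *If (b) holds, then for every $t$ with $0<t<\sup D$ there is a number $\theta_t$ such that for all $X,Y$,*
$$D(X;Y)>t\iff I(X;Y)>\theta_t .$$

**Proof of Theorem 3.** The minimax theorem applies to $I$, and a non-decreasing function commutes with maxima and minima. So (c) implies (a). Lemma 6 gives the next implication.

Assume (b). If $I(X;Y)\le I(X';Y')$, then $D(X;Y)\le D(X';Y')$, since otherwise a level $t$ strictly between the two values would contradict Lemma 7. Hence $D=\varphi(I)$ with $\varphi$ non-decreasing. Let $X$ be uniform on $[N]$, and let $Y$ equal $X$ with probability $s$ and an erasure symbol otherwise. Then $I(X;Y)=s\log N$, and $D(X;Y)$ is continuous in $s$. So $\varphi$ is defined and continuous on $[0,\infty)$. ∎

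**Corollary 8.** *Some channel game with payoff $\|P_{XY}-P_X\times P_Y\|_1$ has no equilibrium.*

**Proof.** Take the erasure pairs above with $N=2^k$ and $s=1/k$. They all have $I=1$, while the payoff $\frac2k(1-2^{-k})$ depends on $k$. ∎

### The Assumptions

**Remark.** Symmetry is needed in Theorems 3, 4 and 5. Consider
$$\min_Q\sum_xp(x)\,\|W(\cdot|x)-Q\|_1,$$
which is one of the informativities of Csiszár (1972). It is continuous and obeys data processing in both variables. It is concave in $p$ as a minimum of linear functions, and convex in $W$ as a partial minimum of a jointly convex function. On the pairs in Corollary 8 it is positive and at most $2/k$, so it is not a function of $I$. Other convex-concave measures therefore exist, but by Theorem 5 all of them are asymmetric.

**Remark.** Continuity is needed in Theorem 3. Let $D$ be $0$ when the support of $(X,Y)$ is a product set, and $1$ otherwise. It satisfies the rest of Definition 2. Every channel game has an equilibrium, because a member of $V$ with maximal support is a dominant strategy. Yet $D$ distinguishes an erasure channel from a binary symmetric channel with the same mutual information.

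## 4 From Equilibria to Convexity

We turn each violation of (b) into a game in which the second player to move has a strict advantage. In both games one player chooses a point of a segment. The opponent has one answer to all interior points and a separate answer to each end, and a linear constraint prevents answering both ends at once.

**Proof of Lemma 6.**

*Quasi-concavity.* Suppose that on some segment of inputs, $D(\cdot,W)$ is smaller at an interior point than at both ends. By continuity we may assume that all entries of $W$ are positive. Choose $t$ strictly between the interior value and the smaller end value, so that $t>0$. Shrinking the segment gives $p_\lambda=(1-\lambda)p_0+\lambda p_1$ with
$$D(p_0,W)=D(p_1,W)=t,\qquad D(p_\lambda,W)<t\quad\text{for }0<\lambda<1 .$$

Put $W^s(y|x)=(1-s)W(y|x)+s/|\mathcal Y|$. For some $\eta>0$, this is a channel for all $s\in[-\eta,1]$. If $s<s'$, then $W^{s'}$ is $W^s$ followed by further noise. So $D(p_i,W^s)$ is continuous and non-increasing in $s$. It equals $t$ at $s=0$ and vanishes at $s=1$. Hence there are $s_0,s_1\in[0,1)$ with
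$$D(p_i,W^s)\ge t\iff s\le s_i .$$

Define a game with input alphabet $\{0,1\}\times\mathcal X$. Nature chooses $\lambda\in[0,1]$, and the input is $(B,X)$ with $\Pr(B=1)=\lambda$ and $X\sim p_B$. Learner chooses $(a_0,a_1)\in[-\eta,1]^2$ subject to $a_0+a_1\le s_0+s_1$, and on input $(i,x)$ applies $W^{a_i}$ to $x$. Both strategy sets are compact and convex.

Every move of Learner has $a_i\le s_i$ for some $i$. Nature answers $\lambda=i$ and receives at least $t$.

Conversely, every move of Nature can be held below $t$. If $0<\lambda<1$, Learner answers $(0,0)$, and by invariance the payoff is $D(p_\lambda,W)<t$. If $\lambda=i\in\{0,1\}$, Learner answers $a_i=s_i+\epsilon$ and $a_{1-i}=s_{1-i}-\epsilon$ for a small $\epsilon>0$. Thus $\max\min<t\le\min\max$, contradicting (a).

*Quasi-convexity.* Suppose that on some segment of channels, $D(p,\cdot)$ is below $t$ at both ends and above $t$ at an interior point. In particular, $D(X;X)>t$ for $X\sim p$.

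Add a disjoint copy of the input alphabet to both alphabets, and let every channel on the segment transmit the new symbols without noise. The copy $\bar p$ of $p$ then satisfies $D(\bar p,W)>t$ for every $W$ on the segment. From now on $\mathcal X$ denotes the enlarged input alphabet. Perturb $p$ so that it has full support on $\mathcal X$, keeping the three strict inequalities. Shrinking the segment gives $W_\lambda=(1-\lambda)W_0+\lambda W_1$ with
$$D(p,W_0)=D(p,W_1)=t,\qquad D(p,W_\lambda)>t\quad\text{for }0<\lambda<1 .$$

For $i\in\{0,1\}$, the set $O_i=\{q:D(q,W_i)>t\}$ is open, and it is convex by the first part. It contains $\bar p$ and not $p$. So there is a non-constant affine function $\ell_i$ on $\Delta(\mathcal X)$ with
$$\ell_i(p)\le0=\inf_{O_i}\ell_i .$$
Since $p$ has full support, there is $r_i\in\Delta(\mathcal X)$ with $\ell_i(r_i)<0$. Every point of $O_i$ can be moved slightly towards $r_i$ without leaving $O_i$. Therefore $\ell_i>0$ on $O_i$.

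Define a game with input alphabet $\mathcal X^2$. Nature chooses any distribution of $(X_0,X_1)$ whose marginals $q_0,q_1$ satisfy $\ell_0(q_0)+\ell_1(q_1)\le0$. Learner chooses $\lambda\in[0,1]$ and uses the channel $(1-\lambda)W_0(\cdot|x_0)+\lambda W_1(\cdot|x_1)$. Again both strategy sets are compact and convex.

Every move of Nature has $\ell_i(q_i)\le0$ for some $i$. Learner answers $\lambda=i$, and by invariance the payoff is $D(q_i,W_i)\le t$.

Conversely, Nature can get more than $t$ against every move of Learner. If $0<\lambda<1$, Nature answers $X_0=X_1\sim p$ and receives $D(p,W_\lambda)>t$. If $\lambda=i\in\{0,1\}$, Nature takes $q_{1-i}=r_{1-i}$ and some $q_i\in O_i$ with $\ell_i(q_i)\le-\ell_{1-i}(r_{1-i})$. Thus $\max\min\le t<\min\max$, contradicting (a). ∎

## 5 Level Sets

In this section we assume (b) and fix $t$ with $0<t<\sup D$. We show that for each distribution of $X$, the condition $D>t$ describes a half-space. We then show that all these half-spaces are parallel, and that their common normal is entropy.

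An *experiment* is a finitely supported distribution $\tau$ on $\Delta_n$. It describes the pair in which $Y\sim\tau$ and then $X$ is drawn from the distribution $Y$. We write $D(\tau)$ for the dependence of this pair, $\tau(f)$ for $\mathbb E_{\pi\sim\tau}f(\pi)$, and $\delta_\pi$ for the point mass at $\pi$. The *prior* of $\tau$ is its mean, which is the distribution of $X$. By invariance, every pair $(X,Y)$ with $X\in[n]$ has the same dependence as the experiment formed by its posteriors $P_{X|Y}$.

We use (b) through two facts.

**(F1)** The experiments with $D(\tau)>t$ form a convex set. Indeed, on a common finite support, varying $\tau$ varies the distribution of $Y$ and fixes the channel from $Y$ to $X$. Now apply symmetry and quasi-concavity.

**(F2)** For $p$ of full support, the experiments with prior $p$ and $D(\tau)\le t$ form a convex set. Indeed, the channel $W(\pi|x)=\tau(\{\pi\})\,\pi_x/p_x$ is linear in $\tau$. Now apply quasi-convexity.

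We also use the experiments
$$T(p;z,q;w,\pi)=z\,\delta_q+w\,\delta_\pi+\sum_{i=1}^n(p-zq-w\pi)_i\,\delta_{e_i},$$
defined when $z,w\ge0$ and $zq+w\pi\le p$. This experiment has prior $p$ and is affine in $(p,z,w)$. Its dependence is jointly continuous in all five parameters, since it comes from a distribution on $[n]\times[n+2]$ that is continuous in them.

Let $\Omega_n$ be the set of $p\in\Delta_n$ of full support such that $D(X;X)>t$ for $X\sim p$. It is open, convex and invariant under permutations. Since $t<\sup D$, there is $n_0\ge2$ with $\Omega_{n_0}\ne\emptyset$. Define the splitting map
$$\sigma_\lambda(\pi)=(\pi_1,\dots,\pi_{n-1},\lambda\pi_n,(1-\lambda)\pi_n).$$
For $0<\lambda<1$ it maps $\Omega_n$ into $\Omega_{n+1}$, by data processing. So for all $n\ge n_0$ the set $\Omega_n$ is non-empty, and therefore contains the uniform distribution.

**Lemma 9.** *For each $p\in\Omega_n$ there is a unique $g_p:\Delta_n\to\mathbb R$ that vanishes on the vertices and satisfies, for all $\tau$ with prior $p$,*
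$$D(\tau)>t\iff\tau(g_p)<1 .$$
*Moreover, $g_p(p)>1$, and $g_p$ is non-negative, concave, and continuous on every closed segment.*

**Proof.** Let $F\subset\Delta_n$ be a finite set that contains $p$ and no vertex. The experiments with prior $p$ that are supported on $F$ and the vertices correspond to the points of the polytope
$$K=\Big\{z\in\mathbb R^F: z\ge0,\ \sum_{\pi\in F}z_\pi\pi\le p\Big\}.$$
Here $z_\pi$ is the mass of $\pi$, and the mass of $e_i$ is the slack in coordinate $i$. The polytope is full-dimensional because $p$ has full support.

Let $K^+$ be the part of $K$ where $D>t$. By (F1) and (F2), both $K^+$ and $K\setminus K^+$ are convex. Both have non-empty interior, since $D>t$ at $z=0$ and $D(\delta_p)=0$. Choose a non-zero linear function $\ell$ and a number $\alpha$ with $\ell\le\alpha$ on $K^+$ and $\ell\ge\alpha$ on $K\setminus K^+$.

There are interior points of $K$ strictly on each side of the hyperplane $\ell=\alpha$. So every point of $K$ on the hyperplane is a limit of points of $K$ from both sides, and has $D=t$. It follows that $K^+=K\cap\{\ell<\alpha\}$, that $\alpha>\ell(0)=0$, and that $\ell>\alpha$ at $\delta_p$. Normalize so that $\alpha=1$.

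Suppose that also $K^+=K\cap\{\ell'<1\}$ for a linear $\ell'$. Then $\ell'=1$ on $\overline{K^+}\setminus K^+=K\cap\{\ell=1\}$. This set contains an open piece of the hyperplane, so $\ell'=\ell$. In particular, enlarging $F$ does not change the coefficients of $\ell$ already defined. These coefficients define $g_p$. This proves existence, uniqueness and $g_p(p)>1$.

For concavity, let $\pi=\lambda\pi'+(1-\lambda)\pi''$, and let $F$ contain those of the three points that are not vertices. Take $\tau$ in the interior of $K$ with $\tau(g_p)=1$. It gives positive mass to all of $F$ and to all vertices. For small $\epsilon>0$, the experiment
$$\tau+\epsilon\big(\delta_\pi-\lambda\delta_{\pi'}-(1-\lambda)\delta_{\pi''}\big)$$
is obtained from $\tau$ by processing $Y$, so its dependence is at most $t$. Hence $g_p(\pi)\ge\lambda g_p(\pi')+(1-\lambda)g_p(\pi'')$. Since $g_p$ vanishes on the vertices, it is also non-negative.

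For continuity, fix $\beta>0$. Choose $w>0$ with $w\beta\le1$ and $w\le(1-1/g_p(p))\min_ip_i$, and put $z=(1-w\beta)/g_p(p)$. Then $T(p;z,p;w,\pi)$ is defined for all $\pi$, and its dependence exceeds $t$ exactly when $g_p(\pi)<\beta$. So $\{g_p<\beta\}$ is open, and $g_p$ is upper semicontinuous. A concave upper semicontinuous function on a closed segment is continuous. ∎

To compare different priors we need an elementary fact. For smooth functions it holds because a semidefinite Hessian with a zero on the diagonal has a zero row.

**Claim 10.** *Let $J$ be an open interval and let $\eta>0$. If $\zeta(s,w)=a(s)-w\,b(s)$ is concave on $J\times[0,2\eta]$, then $b$ is constant.*

**Proof.** The function $f=\zeta(\cdot,\eta)$ is concave, hence continuous on $J$. The point $(s,\eta)$ is the midpoint of $(s-\epsilon,0)$ and $(s+\epsilon,2\eta)$, and also of $(s-\epsilon,2\eta)$ and $(s+\epsilon,0)$. The two concavity inequalities give
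$$\eta\,|b(s+\epsilon)-b(s-\epsilon)|\le2f(s)-f(s-\epsilon)-f(s+\epsilon).$$
Let $s_0<s_1$ be in $J$ and put $\epsilon=(s_1-s_0)/(2k)$. Sum over $s=s_0+j\epsilon$ for $1\le j\le2k-1$. The right side telescopes. On the left, keep the odd $j$ and use the triangle inequality. We get
$$\eta\,|b(s_1)-b(s_0)|\le f(s_0+\epsilon)-f(s_0)+f(s_1-\epsilon)-f(s_1).$$
The right side tends to $0$ as $k\to\infty$. ∎

**Lemma 11.** *For all $p,q\in\Omega_n$, the function $g_p$ is a positive multiple of $g_q$.*

**Proof.** Since $\Omega_n$ is connected, it suffices to fix $q$ and treat all $p$ in a neighborhood of $q$. Abbreviate $\tau_{p,z,w}=T(p;z,q;w,\pi)$. For $w=0$ this does not depend on $\pi$.

Since $\tau_{q,1,0}=\delta_q$ has dependence $0$, there is $\gamma\in(0,1)$ with $D(\tau_{q,\gamma,0})<t$. Let $N\subset\Omega_n$ be a closed ball around $q$, so small that $p>\gamma q$ and $D(\tau_{p,\gamma,0})<t$ for all $p\in N$. Note that $N$ is chosen before $\pi$.

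Now fix $\pi\in\Delta_n$. By compactness there is $\eta>0$ such that for all $p\in N$ and $w\in[0,2\eta]$, the experiment $\tau_{p,z,w}$ is defined for all $z\in[0,\gamma]$, and
$$D(\tau_{p,0,w})>t>D(\tau_{p,\gamma,w}).$$
By Lemma 9, $D(\tau_{p,z,w})>t$ exactly when $z\,g_p(q)+w\,g_p(\pi)<1$. Hence $g_p(q)>0$, and the threshold
$$\zeta(p,w)=\frac1{g_p(q)}-w\,\frac{g_p(\pi)}{g_p(q)}$$
lies in $(0,\gamma]$. By (F1), the set of triples $(p,w,z)$ with $p\in N$, $w\in[0,2\eta]$ and $0\le z<\zeta(p,w)$ is convex. So $\zeta$ is concave.

Apply Claim 10 along each open diameter of $N$. It shows that $g_p(\pi)/g_p(q)=g_q(\pi)/g_q(q)$ for all $p$ in the interior of $N$. As $\pi$ was arbitrary, the lemma follows. ∎

The common normal is identified by the following classical theorem.

**Theorem 12 (Faddeev, 1956).** *Let $G_n:\Delta_n\to\mathbb R$, for $n\ge2$, be invariant under permutations. Suppose that $\lambda\mapsto G_2(\lambda,1-\lambda)$ is non-negative and continuous on $[0,1]$, and that*
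$$G_{n+1}(\sigma_\lambda\pi)=G_n(\pi)+\pi_n\,G_2(\lambda,1-\lambda)$$
*for all $n\ge2$, $\pi\in\Delta_n$ and $\lambda\in[0,1]$. Then there is $c\ge0$ such that $G_n=cH$ for all $n$.*

**Lemma 13.** *For $n>n_0$ and $p\in\Omega_n$, the function $g_p$ is a positive multiple of $H$.*

**Proof.** For $n>n_0$, let $G_n$ be the function that Lemma 9 assigns to the uniform prior. By uniqueness, it is invariant under permutations.

We first check that $G_n(q,0)>0$ for $q\in\Omega_{n-1}$. For small $\epsilon>0$, continuity shows that the prior $p=((1-\epsilon)q,\epsilon)$ lies in $\Omega_n$, and that $(1-\epsilon)\delta_{(q,0)}+\epsilon\delta_{e_n}$ has dependence below $t$. So $g_p(q,0)>0$, and Lemma 11 gives the assertion.

Now fix $p\in\Omega_n$ and $\lambda\in(0,1)$. Applying $\sigma_\lambda$ to all posteriors of an experiment splits one symbol of $X$ with an independent coin, which preserves $D$. So by Lemmas 9 and 11 there is $\beta$ such that, for all $\tau$ with prior $p$,
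$$D(\tau)>t\iff\tau(G_{n+1}\circ\sigma_\lambda)<\beta .$$
Put $k_n(\lambda)=G_{n+1}(0,\dots,0,\lambda,1-\lambda)$ and $f(\pi)=G_{n+1}(\sigma_\lambda\pi)-\pi_nk_n(\lambda)$. The function $f$ vanishes on the vertices, and the condition above reads $\tau(f)<\beta-p_nk_n(\lambda)$. The right side is positive, because the experiment supported on the vertices satisfies the condition. By uniqueness, $f$ is a positive multiple of $g_p$. Thus, for some $c_n(\lambda)>0$,
$$G_{n+1}(\sigma_\lambda\pi)=c_n(\lambda)\,G_n(\pi)+\pi_nk_n(\lambda)\qquad\text{for all }\pi\in\Delta_n. \tag{1}$$

Taking $\pi=(q,0)$ shows that $c_n$ does not depend on $\lambda$. Rescale $G_{n_0+2},G_{n_0+3},\dots$ in turn, so that every $c_n$ equals $1$. By continuity on segments, (1) holds also for $\lambda\in\{0,1\}$. In particular, $G_{n+1}(\pi,0)=G_n(\pi)$.

We may therefore define $G_n$ for $2\le n\le n_0$ by padding with zeros. Then $k_n(\lambda)=G_2(\lambda,1-\lambda)$, and (1) becomes Faddeev's recursion. It holds for small $n$ as well, by placing the zeros first. Theorem 12 gives $G_n=cH$, and $c>0$ because $G_n(q,0)>0$. Lemma 11 completes the proof. ∎

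**Proof of Lemma 7.** Call $p$ *good* if $p\in\Omega_n$ for some $n>n_0$. For good $p$, write $g_p=H/\psi(p)$. Then $0<\psi(p)<H(p)$, because $g_p(p)>1$. Since $\tau(H)=H(X|Y)$, for $X\sim p$ we obtain
$$D(X;Y)>t\iff I(X;Y)>\theta(p),\qquad\text{where }\theta(p)=H(p)-\psi(p)\in(0,H(p)).$$

Let $q$ be good and let $Z\sim q$ be independent of $(X,Y)$. Replacing $X$ by $(X,Z)$ changes neither $D$ nor $I$. If $X$ has full support, then the distribution of $(X,Z)$ is good, by data processing.

For $X\sim p$, the quantity $I(X;Y)$ takes every value in $[0,H(p)]$ as $Y$ varies. So for good $p$ and $q$ we have $\theta(p)=\theta(p\times q)$, and likewise $\theta(q)=\theta(p\times q)$. Hence $\theta$ is a constant $\theta_t$. For an arbitrary pair $(X,Y)$, delete the symbols of probability zero and append $Z$. ∎

## 6 Fixing the Scale

**Proof of Theorem 4.** If $D=cI$, the argument for Theorem 1 applies. The distribution of $S_h$ is linear in $p$, so the payoff is continuous and convex-concave.

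For the converse, we first realize pairs of channels as learning algorithms. Let $\mathcal X$ and $\mathcal Y$ be disjoint, and take $\mathcal X\cup\mathcal Y$ as the domain. For $b\in\{0,1\}$ and $y\in\mathcal Y$, let $h_{b,y}$ equal $b$ on $\mathcal X$ and the indicator of $y$ on $\mathcal Y$. These functions form a class of VC-dimension at most $2$.

Let $m=1$. Two channels $W_0,W_1$ from $\mathcal X$ to $\mathcal Y$ define a consistent and proper algorithm. On an example $(x,b)$ with $x\in\mathcal X$, it outputs $h_{b,y}$ with $y\sim W_b(\cdot|x)$. On other examples it follows a fixed consistent and proper rule. The algorithm is affine in $(W_0,W_1)$, and for $p$ supported on $\mathcal X$ the payoff is
$$\tfrac12\big(D(p,W_0)+D(p,W_1)\big).$$
Assume that all average games of this form have equilibria. Taking $W_0=W_1$ gives all channel games, so $D=\varphi(I)$ by Theorem 3.

Fix $0<r\le a$ and $N$ with $\log N\ge2a$. For $j\in[0,2a]$, let $R_j$ be a channel on $[N]$ that keeps its input with some probability and otherwise outputs a uniform symbol. Choose that probability so that a uniform input gives mutual information $j$. The output is then uniform, whatever $j$ is.

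Nature chooses $v\in[0,1]$. The input is $(B,Z)$, where $B$ is a bit with mean $v$ and $Z$ is independent and uniform on $[N]$. Learner chooses $u\in[0,1]$. The channel $W_b$ draws a bit $B'$ with mean $u$ and outputs $(B',Z')$, where $Z'$ is obtained from $Z$ through $R_j$ with $j=a+(-1)^br(B'-B)$. Both strategy sets are segments. Since $(B',Z')$ is independent of $B$,
$$I(B,Z;B',Z')=I(Z;Z'\mid B,B')=a+(-1)^br(u-v).$$
The payoff is therefore $f(|u-v|)$, where $f(s)=\frac12\big(\varphi(a+rs)+\varphi(a-rs)\big)$.

The player who moves second can make $|u-v|$ equal to $0$, and can also make it equal to $\frac12$. Hence
$$\max_v\min_u\ \le\ \min\{f(0),f(\tfrac12)\}\ \le\ \max\{f(0),f(\tfrac12)\}\ \le\ \min_u\max_v .$$
An equilibrium forces $\varphi(a+\frac r2)+\varphi(a-\frac r2)=2\varphi(a)$. So the continuous function $\varphi$ preserves midpoints on every interval $[x,3x]$ with $x>0$, and is affine there. These intervals overlap and $\varphi(0)=0$, so $\varphi$ is linear. ∎

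### Without Continuity

Measures such as $\chi^2$-information and maximal correlation jump when a symbol disappears, so Definition 2 excludes them. Theorem 5 covers them. Its proof is a shorter version of Section 5, with some extra care at the boundary of the simplex.

**Proof of Theorem 5.** Fix the conditional distributions of $X$ given $Y$. By symmetry, $D$ is concave in the distribution of $Y$. If the distribution of $X$ is fixed as well, then $D$ is also convex, and hence affine.

Splitting a symbol of $Y$ in the ratio $\lambda:(1-\lambda)$ is a variation of this kind, and both $\lambda=0$ and $\lambda=1$ give back the original pair. So splitting a symbol of either variable preserves $D$. Consequently, $D(\tau)$ is well defined, and all independent pairs have the same value $D_0$. Subtract this constant.

Write $\Phi(p)=D(X;X)$ for $X\sim p$. For $p\in\Delta_n$ of full support, $D$ is affine on the polytopes $K$ from the proof of Lemma 9. So for all $\tau$ with prior $p$,
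$$D(\tau)=\Phi(p)-\tau(f_p), \tag{2}$$
where $f_p$ vanishes on the vertices. The function $D(T(p;0,p;w,\pi))=\Phi(p)-wf_p(\pi)$ is concave in $(p,w)$. By Claim 10, $f_p$ does not depend on $p$, and we call it $f_n$. Taking $\tau=\delta_p$ in (2) shows that $f_n=\Phi$ at points of full support.

If $Y$ is a function of $X$, then $X$ is obtained from $Y$ by splitting, so $D(X;Y)=\Phi(P_Y)$. Let $n\ge2$, let $\pi\in\Delta_n$ have full support, and let $0<\lambda<1$. Apply (2) to $X\sim\sigma_\lambda\pi$ and the variable $Y$ that merges the last two symbols. This gives
$$\Phi(\sigma_\lambda\pi)=\Phi(\pi)+\pi_nk_n(\lambda),\qquad\text{where }k_n(\lambda)=f_{n+1}(0,\dots,0,\lambda,1-\lambda). \tag{3}$$
Splitting symbols $i$ and $j$ in the two possible orders gives $(\pi_i-\pi_j)(k_n(\lambda)-k_{n+1}(\lambda))=0$. So all the $k_n$ equal one function $k$, with $k(0)=k(1)=0$.

For $\mu\in\Delta_n$, put $G_n(\mu)=2\Phi(\frac12,\frac12\mu)-2\Phi(\frac12,\frac12)$. These functions are invariant under permutations. By (3), they satisfy Faddeev's recursion with $G_2(\lambda,1-\lambda)=k(\lambda)$. Since $\Phi$ is concave, so is $k$. Thus $k$ is non-negative, is continuous on $(0,1)$, and has the same finite limit $L$ at both ends. The symmetry of $G_3$ gives, for $x,y>0$ with $x+y<1$,
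$$k(x)+(1-x)\,k\Big(\frac y{1-x}\Big)=k(y)+(1-y)\,k\Big(\frac x{1-y}\Big).$$
Letting $y\to0$ yields $(1-x)L=L$, so $L=0$. Theorem 12 now gives $k(\lambda)=cH(\lambda,1-\lambda)$ with $c\ge0$.

By (3), the difference $\Phi-cH$ is preserved by splitting on distributions with at least two atoms. Any two such distributions have a common refinement, so the difference is a constant $a$ on them. Consider the joint distribution
$$\begin{pmatrix}1/2&1/4\\0&1/4\end{pmatrix},$$
with rows indexed by $X$. Equation (2) gives $D-cI=a/2$ for this matrix and $D-cI=a/4$ for its transpose. By symmetry $a=0$, so $\Phi=cH$.

It remains to find $f_n(\pi)$ when $\pi$ does not have full support. Give $\pi$ mass $\frac12$, and spread the other half evenly over the vertices outside its support. The prior has full support and $Y$ is a function of $X$. So (2) reads $cH(Y)=cH(X)-\frac12f_n(\pi)$, which gives $f_n(\pi)=cH(\pi)$. Now (2) says that $D=cI$. ∎

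## 7 Discussion

Mutual information entered the study of learning as a natural way to quantify compression. The results above give a second reason for the choice. Up to a constant factor, it is the only dependence measure for which knowing Nature's move never helps in the average game. To extend this minimax argument, in full generality, to a different notion of leakage, one must treat the sample and the output asymmetrically, give up another part of Definition 2, or accept a gap between the two orders of play.

Our games use alphabets of all sizes and place convex constraints on both players. Three questions remain open.

1. Which dependence measures have equilibria when Learner may use every consistent and proper algorithm, as in Theorem 1, and only Nature is constrained?
2. Can the asymmetric convex-concave measures be classified?
3. Does the analogous game characterize quantum mutual information?
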